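# A Short Proof of the Spectral Norm Rate for Robust Compositional Covariance Estimation under an Eigenvalue Margin

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The M-COAT estimator of Li et al. (2023) recovers a sparse covariance matrix from heavy-tailed compositional data by thresholding a Huber-type pilot subject to an eigenvalue floor. We give a self-contained proof of its spectral norm rate in under a page, assuming bounded fourth moments, $\log p/n\to0$, and sparsity level $s_0\ge1$. Without the floor, the rate holds on the whole sparsity class. With the floor, it holds when the smallest true eigenvalue exceeds the floor by a margin of the order of the rate. The published theorem has no margin condition, and we show that it is false in that form. Our counterexample uses exactly sparse matrices and applies to all tuning constants, however small the floor.

## 1. Introduction

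Market shares and microbial abundances are often recorded only as proportions. The usual object of interest is then the covariance matrix $\Sigma$ of the unobserved log-abundances. Cao, Lin, and Li (2019) showed that a sparse $\Sigma$ can be estimated from sub-Gaussian data by thresholding the centered log-ratio covariance matrix. He et al. (2020) weakened the tail condition to four moments using medians of means. Li et al. (2023) did so using the Huber-type pilot of Avella-Medina et al. (2018) and the positive-definite penalization of Xue, Ma, and Zou (2012). Their main result, Theorem 1, asserts that the resulting M-COAT estimator satisfies

$$
\|\hat\Sigma-\Sigma\|_2=O_p\big(s_0\,\omega^{1-q}\big),\qquad \omega=\sqrt{\frac{\log p}{n}}+\frac{s_0}{p},\tag{1}
$$

uniformly over an $\ell_q$ sparsity class of radius $s_0$.

The established route to such bounds passes through three separate results. The first is a deviation theorem for Huber's estimator, with the truncation level matched to the variance and the confidence level (Fan, Li, and Wang 2017). The second is an identifiability proposition (Cao, Lin, and Li 2019). The third is a thresholding theorem, proved by partitioning each row according to the sizes of its entries and bounding the parts (Bickel and Levina 2008; Rothman, Levina, and Zhu 2009; Wainwright 2019, Theorem 6.27). The proof of Li et al. (2023) is in a supplement that we have not seen, so our comparison is with this route.

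In this article, we replace these results with three short computations. Huber's equation is evaluated at one preassigned point on each side of the mean, so no inequality has to be solved for the location of the root. The compositional bias is read off the centering matrix. A single entrywise inequality replaces the partition of the rows. The only tools are Markov's inequality, the Cauchy–Schwarz inequality, and the row-sum bound on the spectral norm. The constants are explicit, and any truncation constant is allowed.

The individual devices have precedents. Combining monotonicity with an exponential moment is due to Catoni (2012), and its adaptation to Huber's function is due to Fan, Li, and Wang (2017). The bias bound is that of Proposition 1 of Cao, Lin, and Li (2019). The entrywise inequality goes back to Donoho (1995). Xue, Ma, and Zou (2012) observed that the floor has no effect when the thresholded matrix already satisfies it. Our contribution to the upper bound is to reduce the whole argument to these few lines.

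We do not prove (1) exactly as published, because it is false in that generality. For $s_0\ge1$, we prove it on the whole class for the estimator without the floor, and for M-COAT under an eigenvalue margin. We then show, for $q=0$, that the margin can be neither removed nor reduced by more than a constant factor. To our knowledge, this counterexample is new.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. Complete proofs follow in the Supplementary Materials.

## 2. Methodology

### 2.1. The Compositional Framework

Let $\mathbf W$ be a positive random vector in $\mathbb R^p$, $p\ge2$, and let $\mathbf Y=\log\mathbf W$ have covariance matrix $\Sigma=(\sigma_{jk})$. We observe $n$ independent copies of the composition $\mathbf X=\mathbf W/\sum_jW_j$. With $A=I-p^{-1}\mathbf 1\mathbf 1^T$, the centered log-ratio vector

$$
\mathbf Z=A\log\mathbf X=A\mathbf Y
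$$

is observable and has covariance matrix $\Gamma=(\gamma_{jk})=A\Sigma A$. For $q\in[0,1)$, the parameter space is

$$
U(q,s_0,M)=\Big\{\Sigma\succ0:\ \max_j\sigma_{jj}\le M,\ \ \max_j\sum_{k}|\sigma_{jk}|^q\le s_0\Big\},
$$

where $0^0=0$ and $s_0$ may depend on $p$. We assume $s_0\ge1$. This is automatic when $q=0$, and for any $q$ it holds if the class contains the identity.

### 2.2. The Estimators

Let $\psi_H(x)=\min\{\max(-H,x),H\}$. The Huber estimate of $EV$ from a sample $V_1,\dots,V_n$ is any root $\hat\mu$ of $\sum_i\psi_H(V_i-\hat\mu)=0$. Write $\hat\mu_j$ for the estimate of $EZ_j$, and $\hat\mu_{jk}=\hat\mu_{kj}$ for that of $EZ_jZ_k$. The pilot $\hat\Gamma$ has entries $\hat\gamma_{jk}=\hat\mu_{jk}-\hat\mu_j\hat\mu_k$.

For symmetric $S$, put

$$
f(S)=\tfrac12\|S-\hat\Gamma\|_F^2+\lambda\sum_{j\ne k}|S_{jk}|.
$$

The unconstrained minimizer $\tilde\Sigma$ of $f$ keeps the diagonal of $\hat\Gamma$ and soft-thresholds the other entries:

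$$
\tilde\sigma_{jk}=\operatorname{sign}(\hat\gamma_{jk})(|\hat\gamma_{jk}|-\lambda)_+,\qquad j\ne k.
$$

The M-COAT estimator with floor $\varepsilon$ is $\hat\Sigma=\arg\min_{S\succeq\varepsilon I}f(S)$. The tuning parameters are those of Li et al. (2023):

$$
H=K_0\sqrt{\frac n{\log p}},\qquad \lambda=C_1\sqrt{\frac{\log p}n}+C_2\frac{s_0}p.\tag{2}
$$

## 3. Theoretical Properties

### 3.1. Convergence Rates and Signal Recovery

Theorem 1 gives the rate under the spectral norm. Since $\kappa$ is only an upper bound, taking $\kappa\ge1$ loses no generality.

**Theorem 1.** *Suppose that $\log p/n\to0$, $s_0\ge1$, and $\max_jEZ_j^4\le\kappa^2$ with $\kappa\ge1$. In (2), fix any constants*

$$
K_0>0,\qquad C_1\ge4\kappa\big(3K_0+2\kappa^2/K_0\big),\qquad C_2\ge4\kappa+3M^{1-q},
$$

*and put $r=\lambda+s_0(2\lambda)^{1-q}$. For all sufficiently large $n$, uniformly on $U(q,s_0,M)$, the following hold with probability at least $1-3\min(1/p,H/n)$.*

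*(a) $\|\tilde\Sigma-\Sigma\|_2\le r$.*

*(b) If $\lambda_{\min}(\Sigma)\ge\varepsilon+r$, then $\hat\Sigma=\tilde\Sigma$, and hence $\|\hat\Sigma-\Sigma\|_2\le r$.*

The bound $r$ has the order claimed in (1). Indeed, $\lambda\asymp\omega$, and $\omega\le2s_0$ once $\log p\le n$, so $\omega\le2s_0\omega^{1-q}$. The probability tends to one whether or not $p$ diverges, because $H/n=K_0/\sqrt{n\log p}$.

The margin in (b) holds for large $n$ in the customary setting where the rate tends to zero and $\lambda_{\min}(\Sigma)\ge c>\varepsilon$ for fixed $c$ and $\varepsilon$. Also, whenever the computed estimate has $\lambda_{\min}(\hat\Sigma)>\varepsilon$, convexity gives $\hat\Sigma=\tilde\Sigma$, so (a) applies with no condition on $\lambda_{\min}(\Sigma)$.

The same proof gives the Frobenius rate and signal recovery. It also covers the diagonal shift

$$
\Sigma^+=\tilde\Sigma+\{\varepsilon-\lambda_{\min}(\tilde\Sigma)\}_+I\ \succeq\ \varepsilon I,
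$$

a known way to restore positive definiteness while keeping sparsity (see Choi et al. 2019 and the references there).

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold on the same event.*

*(a) $p^{-1}\|\tilde\Sigma-\Sigma\|_F^2\le2\lambda r$, and $\operatorname{sign}(\tilde\sigma_{jk})=\operatorname{sign}(\sigma_{jk})$ whenever $\sigma_{jk}=0$ or $|\sigma_{jk}|>2\lambda$. The same is true of $\hat\Sigma$ if $\lambda_{\min}(\Sigma)\ge\varepsilon+r$.*

*(b) $\|\Sigma^+-\Sigma\|_2\le2r+\{\varepsilon-\lambda_{\min}(\Sigma)\}_+$.*

Thus, for $0<\varepsilon\le\lambda$, the positive-definite estimator $\Sigma^+$ attains the rate (1) on the whole class.

### 3.2. The Eigenvalue Margin

A fixed floor above $\lambda_{\min}(\Sigma)$ plainly prevents consistency. Theorem 2 shows that (1) fails even when $\Sigma$ satisfies the constraint strictly.

**Theorem 2.** *Fix any $K_0,C_1,C_2>0$, any $\tau\in[0,1]$, and any integer $a\ge14$. Take $p=n$ and $s_0=7$ in (2). For all large $n$, there is a distribution of $\mathbf Y$ with*

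$$
\Sigma\in U(0,7,26),\qquad \max_jEZ_j^4\le48\cdot26^2,\qquad \lambda_{\min}(\Sigma)=\tau+\lambda,
$$

*such that, along this sequence of distributions,*

$$
P\big(\|\hat\Sigma-\Sigma\|_2>a\lambda\ \text{ for every floor }\varepsilon\ge\tau\big)\to1.
$$

Here the rate in (1) is of order $\lambda$. The class and the moment bound do not depend on $a$, which is arbitrarily large, so (1) cannot hold uniformly. The case $\tau=0$ shows that no choice of floor helps, even one that depends on $n$ or on the data. The case $\tau=\varepsilon$ shows that a margin of $\lambda$ is insufficient, whereas Theorem 1 requires only $r=15\lambda$.

In the example, thresholding makes the quadratic form too small in one direction. The constraint repairs this by adding a rank-one matrix before thresholding. The penalty erases most of the off-diagonal part of the repair, so a single diagonal entry has to move far.

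## 4. Conclusion

Under bounded fourth moments, $\log p/n\to0$, and $s_0\ge1$, the rate (1) follows from one exponential moment and two entrywise bounds. It holds on the whole class for the thresholded pilot and, when $\varepsilon\le\lambda$, for its diagonal shift. For M-COAT it holds under a margin whose order is sharp when $q=0$. We have not determined whether the margin can be weakened for $q>0$, and we do not address the cross-validation theorem of Li et al. (2023).

## Supplementary Materials

### S.1. Proof of Theorem 1

Set

$$
t=\frac{2\kappa^2}{H}+\frac{3H\log p}{n}+\frac1p.
$$

By (2) and the choice of constants, $\lambda\ge4\kappa t+3M^{1-q}s_0/p$. Since $\log p/n\to0$ and $1/p\le\kappa/2$, we have $t\le\kappa$ for large $n$.

*Step 1: the Huber estimates.* For all real $x$,

$$
e^{\psi_1(x)}\le1+x+x^2.
$$

For $|x|\le1$, this follows from the exponential series. The right side exceeds $3$ for $x>1$ and exceeds $1$ for $x<-1$.

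Let $V$ be one of the $p(p+3)/2$ variables $Z_j$ and $Z_jZ_k$, with mean $\mu$ and Huber estimate $\hat\mu$. By Cauchy–Schwarz, $EV^2\le\kappa^2$, so $|\mu|\le\kappa$ and $E(V-\mu-t)^2\le2\kappa^2$. If $\hat\mu\ge\mu+t$, then monotonicity gives $\sum_i\psi_H(V_i-\mu-t)\ge0$. Since $\psi_H(x)/H=\psi_1(x/H)$, Markov's inequality yields

$$
P(\hat\mu\ge\mu+t)\le\Big(Ee^{\psi_1\{(V-\mu-t)/H\}}\Big)^n\le\Big(1-\frac tH+\frac{2\kappa^2}{H^2}\Big)^n\le p^{-3}e^{-n/(pH)}.
$$

The same bound applies to $-V$. Hence all the Huber estimates are within $t$ of their targets, except with probability at most $3p^{-1}e^{-n/(pH)}\le3\min(1/p,H/n)$. We work on this event from now on.

*Step 2: the pilot.* Step 1 gives $|\hat\gamma_{jk}-\gamma_{jk}|\le t+2\kappa t+t^2\le4\kappa t$. Since $\Gamma=A\Sigma A$, we have $\gamma_{jk}=\sigma_{jk}-\bar\sigma_j-\bar\sigma_k+\bar\sigma$, where $\bar\sigma_j$ is the average of row $j$ of $\Sigma$ and $\bar\sigma$ is the average of all entries. Each average is at most $M^{1-q}s_0/p$ in absolute value, because $|\sigma_{jk}|\le M^{1-q}|\sigma_{jk}|^q$. Therefore

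$$
|\hat\gamma_{jk}-\sigma_{jk}|\le\lambda\qquad\text{for all }j,k.
$$

*Step 3: thresholding.* For $j\ne k$, the entry $\tilde\sigma_{jk}$ is the point of $[\hat\gamma_{jk}-\lambda,\hat\gamma_{jk}+\lambda]$ nearest to zero. This interval contains $\sigma_{jk}$, so $\tilde\sigma_{jk}$ lies between $0$ and $\sigma_{jk}$, and

$$
|\tilde\sigma_{jk}-\sigma_{jk}|\le\min(|\sigma_{jk}|,2\lambda)\le|\sigma_{jk}|^q(2\lambda)^{1-q}.\tag{3}
$$

The diagonal errors are at most $\lambda$. Every absolute row sum of the symmetric matrix $\tilde\Sigma-\Sigma$ is thus at most $r$, which proves (a). If $\lambda_{\min}(\Sigma)\ge\varepsilon+r$, then $\tilde\Sigma\succeq\varepsilon I$. The unconstrained minimizer is then feasible, so it equals $\hat\Sigma$. This proves (b). ∎

### S.2. Proof of Corollary 1

By Step 3, the entries of $\tilde\Sigma-\Sigma$ are at most $2\lambda$ in absolute value and the absolute row sums are at most $r$. Together with (3) and Theorem 1(b), this gives (a). Since $\lambda_{\min}(\tilde\Sigma)\ge\lambda_{\min}(\Sigma)-r$, the shift is at most $r+\{\varepsilon-\lambda_{\min}(\Sigma)\}_+$, which gives (b). ∎

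### S.3. Proof of Theorem 2

*Step 1: the distribution.* Let $m=4a^3$, which stays fixed as $n\to\infty$. With indices modulo $m$, define the symmetric $m\times m$ matrix $L$ by

$$
x^TLx=\sum_{j=1}^m\big\{14(x_j-x_{j+1})^2-(x_j-x_{j+2})^2-(x_j-x_{j+3})^2\big\}.
$$

By Cauchy–Schwarz, $x^TLx\ge(14-4-9)\sum_j(x_j-x_{j+1})^2$. So $L\succeq0$, and its kernel is spanned by $\mathbf 1$. Each row has seven nonzero entries: $24$ on the diagonal, $-14$ twice, and $1$ four times.

Put $v=(a,1,\dots,1)^T\in\mathbb R^m$ and $B=\operatorname{diag}(v)^{-1}L\operatorname{diag}(v)^{-1}$. Define

$$
\Sigma_0=\operatorname{diag}(B,I_{p-m}),\qquad \Sigma=\Sigma_0+(\tau+\lambda)I.
$$

Pad $v$ with zeros. Then $v$ spans the kernel of $\Sigma_0$, and the other eigenvalues of $\Sigma_0$ are bounded below by a positive constant independent of $n$. For large $n$, we have $\Sigma\in U(0,7,26)$ and $\lambda_{\min}(\Sigma)=\tau+\lambda$.

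Let $\mathbf Y=\Sigma^{1/2}\xi$, where $\xi$ has independent uniform $\pm1$ coordinates. Then $EY_j^4\le3\cdot26^2$, so $EZ_j^4\le48\cdot26^2$ by Minkowski's inequality. Also $|Z_j|\le2\sqrt{26m}$, since each row of $\Sigma^{1/2}$ has at most $m$ nonzero entries.

A Huber root lies within the range of its sample, and $H\to\infty$. For large $n$, therefore, nothing is truncated and every Huber estimate is a sample mean. For fixed $j,k$, Chebyshev's inequality and the bias bound in Section S.1 give $\hat\gamma_{jk}-\sigma_{jk}=O_p(n^{-1/2})$. Hence the event

$$
\max_{j,k\le m}|\hat\gamma_{jk}-\sigma_{jk}|\le\lambda(\log n)^{-1/4}\tag{4}
$$

has probability tending to one.

It suffices to show that, for large $n$, (4) forces $\|\hat\Sigma-\Sigma\|_2>a\lambda$ for all $\varepsilon\ge\tau$. Suppose not. Then for infinitely many $n$ there are a sample satisfying (4) and a floor $\varepsilon\ge\tau$ with $\|\hat\Sigma-\Sigma\|_2\le a\lambda$. All limits below are deterministic and are taken along this sequence.

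*Step 2: the multiplier.* At a minimizer $\hat S$ of a finite convex function over a convex set, some subgradient $\Lambda$ satisfies $\langle\Lambda,S-\hat S\rangle\ge0$ for all $S$ in the set (Rockafellar 1970, Theorem 27.4). Apply this to $f$ at $\hat\Sigma$.

Taking $S=\hat\Sigma+xx^T$ gives $\Lambda\succeq0$. Taking $S=\varepsilon I$ then gives $(\hat\Sigma-\varepsilon I)\Lambda=0$. Since $\hat\Sigma$ minimizes $f(S)-\langle\Lambda,S\rangle$ without constraint, it is obtained by soft-thresholding the off-diagonal entries of $\hat\Gamma+\Lambda$ at level $\lambda$.

We have $\tau\le\varepsilon\le\lambda_{\min}(\hat\Sigma)\le\tau+(a+1)\lambda$, so $\|\hat\Sigma-\varepsilon I-\Sigma_0\|_2\to0$. By the spectral gap of $\Sigma_0$, the kernel of $\hat\Sigma-\varepsilon I$ eventually has dimension at most one. Any $w$ in this kernel with $\|w\|_2=\|v\|_2$ has $\|\Sigma_0w\|_2\to0$, so it approaches $v$ up to sign. Consequently,

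$$
\Lambda=\lambda\theta\,ww^T,\qquad\theta\ge0,\qquad\|w-v\|_2\to0,
$$

where we take $\theta=0$ and $w=v$ if $\Lambda=0$.

The diagonal is not thresholded, so (4) gives $a\lambda\ge\hat\sigma_{11}-\sigma_{11}=\lambda\theta w_1^2+o(\lambda)$. Hence $\theta\le1/a+o(1)$.

*Step 3: the contradiction.* For $j,k\le m$, the $(j,k)$ entry of $\hat\Gamma+\Lambda$ is $\sigma_{jk}+\lambda\theta v_jv_k+o(\lambda)$. If $j\ne k$, then $0\le\theta v_jv_k\le1+o(1)$. Thresholding therefore reduces the entries with $B_{jk}=0$ to $o(\lambda)$. The nonzero off-diagonal entries of $B$ are fixed while $\lambda\to0$, so the corresponding entries move by exactly $\lambda$ toward zero.

Let $N$ be the matrix of signs of the off-diagonal entries of $B$, with zero diagonal. We have shown that

$$
\frac{\hat\sigma_{jk}-\sigma_{jk}}{\lambda}=\theta v_jv_k\,1\{B_{jk}\ne0\}-N_{jk}+o(1),\qquad j,k\le m.
$$

Every row of $N$ sums to $2$, so $v^TNv=2m+4(a-1)\ge2m$. Moreover, $v^T(\Sigma-\tau I)v=\lambda\|v\|_2^2$. Since $\hat\Sigma\succeq\tau I$,

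$$
\begin{aligned}
0\le\frac{v^T(\hat\Sigma-\tau I)v}{\lambda}
&=\|v\|_2^2+\theta\sum_{B_{jk}\ne0}v_j^2v_k^2-v^TNv+o(1)\\
&\le(m+a^2)+\frac{a^4+12a^2+7m}{a}-2m+o(1)\\
&\le-a^3+a^2+12a+o(1).
\end{aligned}
$$

The last line uses $7m/a\le m/2$ and $m=4a^3$. It is negative for large $n$, which is a contradiction. ∎
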